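# Leader information control of platoons without a common vehicle model via sparse coprime factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabău, Oară, Warnick and Jadbabaie parameterized the leader information controllers of a platoon whose vehicles share one rational model up to unimodular factors. We remove this hypothesis. The vehicles may be unrelated scalar, strictly causal, stabilizable linear time-invariant systems with individual spacing policies and link latencies, subject to a coprimeness assumption met by all delayed rational models. We give a necessary and sufficient condition for a leader information controller to exist, a free parameterization of all of them, and an internally stable implementation with one scalar message per link. For vehicles with a double integrator and uniformly bounded minimum phase factors and headways, we determine the best disturbance gain of these controllers up to constants independent of the platoon's length. The resulting criterion for string stability is necessary and sufficient even among all linear time-invariant spacing-error feedbacks that respect the latencies and confine each disturbance within a fixed radius.

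## I. Introduction

A platoon controller must keep the spacing errors small, with bounds that do not deteriorate as vehicles are added. This requirement is called string stability. Identical linear controllers that measure only the distance to the predecessor cannot meet it under constant spacing, whereas controllers that use the leader's position can [2]. That advantage is sensitive to broadcast delays [3]. Cooperative adaptive cruise control instead combines a message from the predecessor with a time headway [4].

Sabău, Oară, Warnick and Jadbabaie [1] connected these approaches. They call a stabilizing controller a *leader information controller* if it makes the platoon's sensitivity matrix diagonal. A disturbance then affects only the two gaps adjacent to the disturbed vehicle. Their main result [1, Theorem IV.7] parameterizes these controllers by a diagonal Youla parameter and gives each a left coprime factorization with one bidiagonal and one diagonal factor. Each vehicle therefore needs only its own spacing error and its predecessor's control signal.

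That theorem assumes $G_k=\Phi_kG_\wp$, with $G_\wp$ rational and $\Phi_k$ unimodular. All vehicles must thus have the same relative degree, unstable poles, non-minimum phase zeros and (Padé-approximated) delay. Later work accommodates distinct delays through predictors [5] or delayed spacing policies [6], [8], for particular vehicle models and controller forms. Here we describe the whole class of leader information controllers when there is no common model.

### A. Contributions of This Paper

Under Assumption III.1, which allows infinite-dimensional vehicles, we obtain:

- an exact existence condition, a free parameterization and a one-message implementation (Theorem IV.3 and Corollary IV.4);
- the exact condition under which a nonsingular leader information controller has the sparse factorization of [1] (Theorem IV.6).

For vehicles with a double integrator, under the uniform bounds of Assumption V.1, we further obtain:

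- matching bounds on the optimal gain, and a necessary and sufficient condition for string stability with exactly localized disturbances (Theorem V.3);
- for point masses without time headway, the optimal $\mathcal H_2$ cost in closed form and, with constant spacing and no latency, the exact condition for it to equal the centralized optimum (Theorem V.4).

### B. Paper Organization

Sections II and III fix the framework. Section IV contains the main result, and Section V treats performance. Section VI draws the consequences for communication delays. Section VII compares the results with earlier work, Section VIII gives an example, and Section IX concludes.

## II. Preliminaries and General Framework

### A. Basic Notation

Let $\mathcal A$ be the ring of bounded analytic functions on $\mathbb C_+=\{\operatorname{Re}s>0\}$ that are real on the real axis. Its elements are called *stable*, and their quotients are *transfer functions*. A transfer function $f$ is *causal* if $\sup_{\operatorname{Re}s>\sigma}|f(s)|$ is finite for some $\sigma$. It is *strictly causal* if this supremum tends to zero as $\sigma\to\infty$. A stable square matrix with a stable inverse is *unimodular*.

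We write $\mathcal D\{a_k\}$ for a diagonal matrix, $\mathbf e_j$ for the $j$-th coordinate vector, and $\mathcal H_2$ for the Hardy space of $\mathbb C_+$ with the same reality condition.

### B. Divisibility

We write $a\mid c$ if $c\in a\mathcal A$. Elements $a,b$ are *coprime* if $a\mathcal A+b\mathcal A=\mathcal A$. We use the following standard facts [15]–[17].

- **(F1)** If $a$ is coprime with $b$ and with $c$, it is coprime with every divisor of $bc$. If $a,b$ are coprime, then $a\mid bc$ implies $a\mid c$, and $a\mid c$, $b\mid c$ together imply $ab\mid c$.
- **(F2)** Nonzero $a,b\in\mathcal A$ have a least common multiple: $a\mathcal A\cap b\mathcal A=\operatorname{lcm}(a,b)\mathcal A$. Its inner factor is the least common multiple of their inner factors. Its outer factor can be taken with boundary modulus $\min(|a|,|b|)$.
- **(F3)** If $a$ is stable, $\theta\ge0$ and $e^{\theta s}a$ is causal, then $e^{-\theta s}\mid a$.
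- **(F4)** Let $a$ be stable, and let $b$ be real rational without zeros or poles in $\mathbb C_+$. If $|a/b|\le c$ almost everywhere on the imaginary axis, then $|a/b|\le c$ on $\mathbb C_+$ (Smirnov's maximum principle).

### C. The Unity Feedback Loop

Consider $z=\nu-G(u+w)$, $u=Kz$, with $G$ strictly causal and $K$ causal. Put
$$S=(I+GK)^{-1},\qquad C=I-S=GKS,\qquad T_{zw}=-SG,\qquad T_{uw}=-KSG .$$
The controller $K$ *stabilizes* $G$ if $S$, $KS$, $T_{zw}$ and $T_{uw}$ are stable.

**Theorem II.1** ([15, Ch. 8]). *Let $G=NM^{-1}=\tilde M^{-1}\tilde N$ be right and left coprime factorizations. A controller with left coprime factorization $Y^{-1}X$ stabilizes $G$ if and only if $YM+XN$ is unimodular. If $S^0$ is the sensitivity of one stabilizing controller, those of all stabilizing controllers are $S^0-NQ\tilde M$, with $Q$ stable.*

## III. The Platoon Control Problem

The leader has index $0$, and the followers have indices $1,\dots,n$. Positions and spacing errors obey
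$$y_k=G_k(u_k+w_k),\qquad z_k=e^{-\delta_ks}y_{k-1}-H_ky_k,\qquad H_k=1+h_ks,$$
with $h_k,\delta_k\ge0$ and $H_0=1$. The leader's command is included in $w_0$, so $u_0=0$. The policies of [1] have $\delta_k=0$ and a common $h_k$. Taking $\delta_k>0$ gives a delay-based policy, as in [7].

Set $P_k=H_kG_k$ and $F_k=e^{-\delta_ks}/H_{k-1}$. Let $L$ be lower bidiagonal, with unit diagonal and $L_{k,k-1}=-F_k$. The platoon's plant is
$$G=LP,\qquad P=\mathcal D\{P_1,\dots,P_n\}.$$
The leader enters through $\nu=\mathbf e_1F_1P_0w_0$, so $T_{zw_0}=S\mathbf e_1F_1P_0$ and $T_{uw_0}=KT_{zw_0}$.

For $k\ge2$, the link from vehicle $k-1$ to vehicle $k$ has transfer function $\Lambda_k=e^{-\theta_ks}$, with $\theta_k\ge0$. For $k\ge j$ define
$$F_{kj}=F_{j+1}\cdots F_k,\qquad \Lambda_{kj}=\Lambda_{j+1}\cdots\Lambda_k,$$
where empty products equal $1$. The lower triangular matrix $L^{-1}$ has entries $F_{kj}$, so $L$ is unimodular.

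**Assumption III.1.** Each $P_k$, $0\le k\le n$, is nonzero, strictly causal and has a coprime factorization $P_k=N_k/M_k$. Each $M_k$ is coprime with all the $F_i$ and $\Lambda_i$.

Every stabilizable plant has a coprime factorization [16]. The last requirement is void when all $h_i,\delta_i,\theta_i$ vanish. The whole assumption holds whenever each $P_k$ is a delay times a nonzero strictly proper rational function. Indeed, $M_k$ can then be taken rational and biproper. By interpolation, it is coprime with any stable function that is analytic and nonzero at its zeros in $\operatorname{Re}s\ge0$.

**Definition III.2.** A causal controller $K$ is *admissible* if it stabilizes $G$, the map $T_{zw_0}$ is stable, and $K_{kj}/\Lambda_{kj}$ is causal for all $k>j$.

The last condition says that vehicle $k$ cannot use $z_j$ before it has crossed the intervening links.

## IV. Main Result

Assumption III.1 is in force throughout this section.

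**Definition IV.1.** A *leader information controller* is an admissible controller for which $S$ is diagonal. We then write $S=\mathcal D\{S_j\}$ and $C=\mathcal D\{C_j\}$.

With a common vehicle model and no latency, every stabilizing controller is admissible, and this is [1, Definition IV.1].

### A. Parameterization of All Leader Information Controllers

To keep the gaps behind it undisturbed, a vehicle may make only those corrections that all its successors can reproduce. We encode this restriction by a recursion that starts at the tail:
$$\hat N_n=N_n,\qquad F_{j+1}\hat N_j=\operatorname{lcm}\big(F_{j+1}N_j,\ \Lambda_{j+1}\hat N_{j+1}\big). \tag{1}$$
We also define
$$\hat M_j=\operatorname{lcm}(M_{j-1},M_j),\qquad E_j=\frac{\hat N_j}{N_j},\qquad R_j=\frac{F_j\hat N_{j-1}}{\Lambda_j\hat N_j}, \tag{2}$$
the last for $j\ge2$. By (1), all these functions are stable.

**Proposition IV.2.** *For stable $c$, we have $\hat N_j\mid c$ if and only if $\Lambda_{kj}N_k\mid F_{kj}c$ for every $k\ge j$.*

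*Proof.* We use downward induction, the case $j=n$ being trivial. By (1), $\hat N_j\mid c$ holds exactly when $N_j\mid c$ and $\Lambda_{j+1}\hat N_{j+1}\mid F_{j+1}c$. The second condition says that $c'=F_{j+1}c/\Lambda_{j+1}$ is stable and divisible by $\hat N_{j+1}$. By induction, this is equivalent to the stated conditions for $k>j$, since the one for $k=j+1$ already makes $c'$ stable. ∎

**Theorem IV.3.** *Under Assumption III.1, the following hold.*

**(A)** *A leader information controller exists if and only if*
$$M_j\text{ and }N_k\text{ are coprime whenever }0\le j<k\le n. \tag{3}$$

**(B)** *If (3) holds, there are stable $X_j^0,Y_j^0$ with $\hat N_jX_j^0+\hat M_jY_j^0=1$. For stable $Q=\mathcal D\{Q_j\}$, set*
$$X_j=X_j^0+Q_j\hat M_j,\quad C_j=\hat N_jX_j,\quad S_j=\hat M_j(Y_j^0-Q_j\hat N_j),\quad K_Q=G^{-1}CS^{-1}. \tag{4}$$
*Then $Q\mapsto K_Q$ is a bijection onto the set of all leader information controllers.*

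**(C)** *Let $E=\mathcal D\{E_k\}$ and $X_Q=\mathcal D\{X_k\}$. Let $Y_Q$ be lower bidiagonal, with $(k,k)$ entry $A_k$ and $(k,k-1)$ entry $-\Lambda_kB_k$, where*
$$A_k=S_k/M_k,\qquad B_k=S_kR_k/M_{k-1}.$$
*Then $Y_Q,X_Q$ are stable and left coprime, and $K_Q=E\,Y_Q^{-1}X_Q$.*

For delayed rational vehicles, (3) says that no closed right half-plane pole of a vehicle is a zero of a vehicle behind it. Differences in delay or relative degree never obstruct existence.

*Proof.* If $S$ is diagonal, then $KS=P^{-1}L^{-1}C$. Direct multiplication gives
$$(KS)_{kj}=\frac{M_kF_{kj}C_j}{N_k}\qquad(k\ge j), \tag{5}$$
$$T_{z_jw_j}=-S_jP_j,\qquad T_{z_jw_{j-1}}=S_jF_jP_{j-1}, \tag{6}$$
$$T_{u_jw_j}=-C_j,\qquad T_{u_kw_j}=\frac{M_kN_j}{N_kM_j}\,F_{kj}(C_{j+1}-C_j)\qquad(k>j). \tag{7}$$
All other entries vanish. With $C_0=0$, the last formula also covers $j=0$.

We claim that the diagonal matrices $S$ and $C=I-S$ come from a leader information controller exactly when
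$$\hat M_j\mid S_j,\qquad \hat N_j\mid C_j\qquad(1\le j\le n). \tag{8}$$

*Necessity of (8).* The entry $(KS)_{kj}=K_{kj}S_j$ is stable, and its quotient by $\Lambda_{kj}$ is causal. By (F3) and (5), $\Lambda_{kj}N_k\mid M_kF_{kj}C_j$. By (F1), the factor $M_k$ can be dropped. Proposition IV.2 then gives $\hat N_j\mid C_j$. Stability of (6) and (F1) give $M_j\mid S_j$ and $M_{j-1}\mid S_j$.

*Condition (8) implies (3).* For $0\le j<k\le n$, Proposition IV.2 gives
$$F_{k,j+1}=F_{k,j+1}S_{j+1}+F_{k,j+1}C_{j+1}\in M_j\mathcal A+N_k\mathcal A .$$
Since $F_{k,j+1}$ is coprime with $M_j$, this ideal contains $1$.

*Sufficiency of (8).* Each $C_j$ is a stable multiple of $N_j=P_jM_j$, so it is strictly causal. Hence $S_j^{-1}$ is causal, and $K=G^{-1}CS^{-1}$ has sensitivity $S$. By Proposition IV.2, (5) is a stable multiple of $\Lambda_{kj}$. Thus $KS$ is stable, $K$ is causal, and the latency constraints hold. The entries (6) are stable because $\hat M_j\mid S_j$.

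It remains to check (7) for $k>j\ge1$. The function $F_{kj}(C_{j+1}-C_j)$ is divisible by $N_k$, by Proposition IV.2 applied to each term. It equals $F_{kj}(S_j-S_{j+1})$, so it is also divisible by $M_j$. By (3) and (F1), it is divisible by $N_kM_j$. This proves the claim.

**(A)** Necessity was shown above. Conversely, assume (3). By Proposition IV.2, $\hat N_j$ divides $\prod_{k\ge j}\Lambda_{kj}N_k$. Also, $\hat M_j$ divides $M_{j-1}M_j$. Each factor of the first product is coprime with each factor of the second. By (F1), $\hat N_j$ and $\hat M_j$ are coprime, so (8) has a solution.

**(B)** Formula (4) satisfies (8) and $S_j+C_j=1$. For any solution of (8), the function
$$C_j-\hat N_jX_j^0=\hat M_jY_j^0-S_j$$
is divisible by both $\hat N_j$ and $\hat M_j$. It therefore equals $Q_j\hat N_j\hat M_j$ for a unique stable $Q_j$. Since $G$ is invertible, $S$ determines $K$.

**(C)** Stability of the factors follows from (2) and (8). Write $M,N,\hat N$ for the diagonal matrices of the followers' factors. Comparing entries gives
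$$\hat NY_Q=SL\hat NM^{-1}=SGE,\qquad \hat NX_Q=C .$$
Hence $EY_Q^{-1}X_Q=G^{-1}S^{-1}C=K_Q$. Moreover,
$$U:=Y_QM+X_QL\hat N=\hat N^{-1}(S+C)L\hat N=\hat N^{-1}L\hat N. \tag{9}$$
This matrix is lower bidiagonal, with unit diagonal and stable subdiagonal entries $-\Lambda_kR_k$. It is unimodular, which proves left coprimeness. ∎

### B. A Distributed Implementation

**Corollary IV.4.** *Every leader information controller is implemented by*
$$A_kv_k=B_k\,(\Lambda_kv_{k-1})+X_kz_k,\qquad u_k=E_kv_k, \tag{10}$$
*where the term in $v_{k-1}$ is absent for $k=1$. Vehicle $k$ sends only the scalar $v_k$, and only to vehicle $k+1$. The implementation is causal. It is also internally stable: if signals $\epsilon_k$ are added to the right side of the first equation, all maps from $(\epsilon,\nu,w)$ to $(v,u,z)$ are stable.*

*Proof.* The equations read $Y_Qv=X_Qz+\epsilon$ and $u=Ev$. Each $A_k^{-1}=M_k/S_k$ is causal. With $A=\mathcal D\{A_k\}$, we have
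$$P=SP+CP=AN+\hat NM^{-1}X_QN.$$
Put $\xi=M^{-1}(v+X_QNw)$. Then
$$v=M\xi-X_QNw,\qquad z=\nu-L\hat N\xi-LANw .$$
Substituting in the controller equation and using (9) gives
$$U\xi=\epsilon+X_Q\nu+(Y_QX_Q-X_QLA)Nw .$$
Since $U$ is unimodular, $\xi$ depends stably on the inputs. So do $v$, $u$ and $z$. ∎

Noise on a link is a special case of $\epsilon_k$, because $B_k$ is stable. The design requires one backward pass (1) of model data. During operation, messages travel only from front to back.

**Remark IV.5.** In the setting of [1], with $G$ strictly proper as in [1, Section II-B], write $G_\wp=N_\wp/M_\wp$. One may take $\hat M_k=M_\wp$, $\hat N_k=HN_\wp$ and $E_k=\Phi_k^{-1}$. Since $E$ is unimodular, it can be absorbed into $Y_Q$. This recovers the parameterization and the sparsity pattern of [1, Theorem IV.7].

### C. When the Message Can Be the Control Signal

In general $v_k\ne u_k$. The next result shows exactly when this change of architecture can be avoided.

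**Theorem IV.6.** *Let $K$ be a leader information controller with $\det K\not\equiv0$. It has a left coprime factorization $Y^{-1}X$, with $X$ diagonal, $Y$ lower bidiagonal and $\Lambda_k\mid Y_{k,k-1}$, if and only if*
$$\Lambda_kN_k\mid F_kN_{k-1}\qquad(2\le k\le n). \tag{11}$$

Nonsingularity is automatic when no $P_j$, $j\ge1$, is stable, because $C_j=0$ would force $M_j\mid1$.

*Proof.* If (11) holds, we may take $\hat N_k=N_k$ in (1). Then $E=I$ in Theorem IV.3(C).

Conversely, suppose such a factorization exists. The factorization $G=(LN)M^{-1}$ is right coprime, so $U=YM+XLN$ is unimodular by Theorem II.1. Since $U$ is lower triangular, its diagonal entries are units. Rescale the rows of $Y$ and $X$ to make them $1$.

We have $KS=MU^{-1}X$, and hence $C=LNU^{-1}X$. As $C$ and $X$ are diagonal and $X$ is nonsingular, $LNU^{-1}$ is diagonal. Its diagonal is that of $N$, so $LN=NU$ and $C=NX$. In particular,
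$$N_kU_{k,k-1}=-F_kN_{k-1}. \tag{12}$$
The definition of $U$ now gives
$$U_{k,k-1}=Y_{k,k-1}M_{k-1}-X_{kk}F_kN_{k-1}=Y_{k,k-1}M_{k-1}+C_kU_{k,k-1}.$$
Thus $U_{k,k-1}=S_k^{-1}Y_{k,k-1}M_{k-1}$. Since $S_k^{-1}$ is causal, (F3) gives $\Lambda_k\mid U_{k,k-1}$. With (12), this proves (11). ∎

Under constant spacing, for instance, (11) fails as soon as one follower has a longer actuation delay than the follower ahead of it.

## V. Performance of Leader Information Controllers

### A. Structural Properties and String Stability

Fix an infinite sequence of vehicles, and form a platoon from the leader and the first $n$ followers.

**Assumption V.1.** For every $k\ge0$,
$$G_k=\frac{\Phi_k\Theta_k}{s^2(1+s)^{\mu_k}},\qquad \Theta_k=e^{-\tau_ks}\prod_{\lambda\in Z_k}\frac{1-s/\lambda}{1+s/\bar\lambda}.$$
Here $\Phi_k$ is unimodular, $\mu_k\ge0$ is an integer, $\tau_k\ge0$, and $Z_k\subset\mathbb C_+$ is a finite multiset closed under conjugation. There are a constant $b\ge1$ and an integer $\mu$ such that, for all $k$,
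$$\|\Phi_k^{\pm1}\|_\infty\le b,\qquad h_k,\delta_k\le b,\qquad \mu_k\le\mu .$$

We can take $M_k=s^2/(1+s)^2$ for all $k$. Assumption III.1 and condition (3) then hold.

Unions of multisets will be taken with the *largest* multiplicity of each point. Define
$$d_j=\max_{j\le k\le n}\Big\{\tau_k+\sum_{i=j+1}^k(\theta_i-\delta_i)\Big\},\qquad \hat Z_j=\bigcup_{k=j}^nZ_k . \tag{13}$$
Let $\hat\Theta_j$ be formed from $d_j,\hat Z_j$ as $\Theta_k$ is from $\tau_k,Z_k$. By (F2), the least common multiple in (1) takes the larger delay, the larger multiplicity of each zero, and the larger relative degree. Hence, up to a unit,
$$\hat N_j=\hat\Theta_j(1+s)^{-\kappa_j},\qquad 1\le\kappa_j\le\mu+2. \tag{14}$$
Finally, put
$$D_j=-\hat\Theta_j'(0)=d_j+2\sum_{\lambda\in\hat Z_j}\operatorname{Re}\frac1\lambda,\qquad \rho_j=\max_{\lambda\in\hat Z_j}\frac1{|\lambda|},\qquad \ell_n=\max_{1\le j\le n}(D_j+\rho_j),$$
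with $\rho_j=0$ if $\hat Z_j$ is empty.

The *gain* of an admissible controller is
$$\gamma(K)=\max_{0\le j\le n,\ 1\le k\le n}\|T_{z_kw_j}\|_\infty .$$
A sequence of controllers, one for each $n$, is *string stable* if its gains are bounded. For an integer $r\ge1$, an admissible controller is *$r$-localized* if $T_{z_kw_j}=0$ whenever $|k-j|>r$. Such a controller may use measurements from the entire platoon. By (6), leader information controllers are $1$-localized.

**Lemma V.2.** *Under Assumption V.1, every $r$-localized controller satisfies*
$$D_q+\rho_q\le c\,\big(1+\sqrt{\gamma(K)}\big)\qquad(r\le q\le n),$$
*where $c$ depends only on $r,b,\mu$.*

*Proof.* Let $t_j=T_{zw_j}/P_j$. Then
$$t_0=F_1S\mathbf e_1,\qquad t_j=F_{j+1}S\mathbf e_{j+1}-S\mathbf e_j\quad(1\le j<n),\qquad t_n=-S\mathbf e_n.$$
Induction from $j=1$ shows that $S_{kj}=0$ for $k\ge j+r$. Induction from $j=n$ gives $S\mathbf e_j=-\sum_{i\ge j}F_{ij}t_i$. Hence $S_{kj}=0$ for $k<j-r$ as well. On the imaginary axis $|F_i|\le1$ and $|H_i|\ge1$, so
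$$|S_{kj}(\mathrm i\omega)|\le(2r+1)\,b\,\gamma(K)\,\omega^2|1+\mathrm i\omega|^\mu .$$

Take $j=q-r+1$. Column $j$ of $S$ has at most $2r$ nonzero entries, none below row $q$. Define
$$g=(L^{-1}C)_{qj}=F_{qj}-\sum_{k\le q}F_{qk}S_{kj},\qquad \alpha=\sqrt{2r(2r+1)\,b\,\gamma(K)}.$$
By (F4),
$$|g(s)-F_{qj}(s)|\le\alpha^2|s|^2|1+s|^\mu\qquad(s\in\mathbb C_+). \tag{15}$$

For $k\ge q$, the identity $L^{-1}C=PKS$ gives
$$F_{kq}\,g=P_k(KS)_{kj},\qquad (KS)_{kj}=\sum_{i\le q}K_{ki}S_{ij}.$$
By admissibility and (F3), $\Lambda_{kq}\mid(KS)_{kj}$. By (F1), $\Lambda_{kq}N_k\mid F_{kq}g$. Proposition IV.2 therefore gives $\hat N_q\mid g$, so $g/\hat\Theta_q$ is stable.

By (15), the modulus of $g/\hat\Theta_q$ on the imaginary axis is at most $|1+\mathrm i\alpha\omega|^2|1+\mathrm i\omega|^\mu$. Applying (F4) again,
$$|g(x)|\le|\hat\Theta_q(x)|(1+\alpha x)^2(1+x)^\mu\qquad(x>0).$$
As $x\downarrow0$, (15) gives $g(x)=1+F_{qj}'(0)x+O(x^2)$, and $F_{qj}'(0)\ge-2b(r-1)$. Comparing first-order terms yields
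$$D_q\le2\alpha+\mu+2b(r-1).$$

Now let $\lambda\in\hat Z_q$ with $|\lambda|\le1$. Then $g(\lambda)=0$ and $|F_{qj}(\lambda)|\ge e^{-2b(r-1)}$. Evaluating (15) at $\lambda$ shows that
$$\rho_q\le\max\{1,\ 2^{\mu/2}e^{b(r-1)}\alpha\}.$$
The last two bounds prove the lemma. ∎

**Theorem V.3.** *Under Assumption V.1, let $\gamma_n$ be the infimum of $\gamma(K)$ over leader information controllers.*

**(A)** *There are $c_1,c_2>0$, depending only on $b,\mu$, such that*
$$c_1(1+\ell_n)^2\le1+\gamma_n\le c_2(1+\ell_n)^2 .$$
*The upper bound is met by a controller that also satisfies $\|T_{u_kw_j}\|_\infty\le c_2$ for all $k\ge1$, $j\ge0$.*

**(B)** *The following are equivalent:*

**i)** *There is a string stable sequence of leader information controllers.*

**ii)** *For some $r$, there is a string stable sequence of $r$-localized controllers.*

**iii)** *With $Z=\bigcup_{k\ge1}Z_k$,*
$$\sup_{1\le j\le k}\Big\{\tau_k+\sum_{i=j+1}^k(\theta_i-\delta_i)\Big\}<\infty,\qquad \sum_{\lambda\in Z}\operatorname{Re}\frac1\lambda<\infty,\qquad \inf_{\lambda\in Z}|\lambda|>0 .$$

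*Proof.* **(A)** The lower bound follows from Lemma V.2 with $r=1$. For the upper bound, set $a=1+\ell_n$, $p=\mu+3$ and
$$C_j=\hat\Theta_j\,\frac{1+(D_j+pa)s}{(1+as)^p}.$$
By (14), $\hat N_j\mid C_j$. Also $C_j(0)=1$ and $C_j'(0)=0$, so $\hat M_j\mid S_j$. Thus (8) holds. Since $D_j\le a$ and $a\ge1$,
$$|C_j(\mathrm i\omega)|\le(p+1)\,|1+\mathrm i\omega|^{-\mu-2}. \tag{16}$$

On the disc $|s|\le1/(2a)$, each $\lambda\in\hat Z_j$ satisfies $|s/\lambda|\le1/2$. Therefore
$$\left|\frac{1-s/\lambda}{1+s/\bar\lambda}\right|=\left|1-\frac{2s\operatorname{Re}(1/\lambda)}{1+s/\bar\lambda}\right|\le e^{4|s|\operatorname{Re}(1/\lambda)}.$$
It follows that $|\hat\Theta_j(s)|\le e^{2D_j|s|}\le e$. So $S_j$ is bounded on this disc by a constant depending only on $\mu$. It has a double zero at the origin, so Schwarz's lemma and (16) give
$$|S_j(\mathrm i\omega)|\le c(\mu)\min\{1,a^2\omega^2\}.$$

Since $|P_k(\mathrm i\omega)|\le b(1+b|\omega|)/\omega^2$, both entries in (6) have norm at most $c(\mu)\,b\,(a^2+ba)$. Finally, $|P_j/P_k|\le b^3|1+\mathrm i\omega|^{\mu+1}$ on the axis. Together with (16), this bounds (7) uniformly.

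**(B)** Condition iii) restates $\sup_n\ell_n<\infty$, so it implies i) by (A). Clearly i) implies ii).

Assume ii). Lemma V.2 bounds $D_q+\rho_q$ for $r\le q\le n$, uniformly in $n$. For $j<r\le n$, (13) gives
$$d_j\le d_r+\sum_{k=1}^{r-1}(\tau_k+\theta_{k+1}).$$
Moreover, $\hat Z_j$ exceeds $\hat Z_r$ only by zeros of the first $r-1$ followers. These additions do not depend on $n$, so $\sup_n\ell_n<\infty$. ∎

Thus letting disturbances spread over any fixed number of vehicles does not enlarge the class of platoons that can be made string stable.

### B. Exact Costs and Global Optimality

**Theorem V.4.** *Let $G_k=\Theta_k/(m_ks^2)$, with $m_k>0$ and $\Theta_k$ as in Assumption V.1, and let all $h_k=0$.*

**(A)** *Over leader information controllers,*
$$\inf\|T_{zw}\|_2^2=\sum_{k=1}^n\frac{J_k+J_{k+1}}{m_k^2},\qquad J_k=\frac13\Big(D_k^3-2\sum_{\lambda\in\hat Z_k}\lambda^{-3}\Big),\quad J_{n+1}=0 .$$

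**(B)** *If all $\delta_k=\theta_k=0$, this equals the infimum over all stabilizing controllers if and only if $\Theta_k\mid\Theta_{k-1}$ for $2\le k\le n$.*

**(C)** *If all $Z_k$ are empty, then*
$$\gamma_n=\frac1{\beta^2}\max_{1\le j\le n}\frac{d_j^2}{\min(m_{j-1},m_j)},$$
*where $\beta\approx1.8751$ is the least positive root of $\cos\beta\cosh\beta=-1$.*

*Proof.* Put $f_j=S_j/s^2$. On the imaginary axis, the entries (6) have moduli $|f_j|/m_j$ and $|f_j|/m_{j-1}$. Here we may take $\hat N_j=\hat\Theta_j/(1+s)^2$ and $\hat M_j=s^2/(1+s)^2$. By (4), the $f_j$ range independently over
$$f_j^0-\hat\Theta_j(1+s)^{-4}\mathcal A,\qquad f_j^0=Y_j^0/(1+s)^2 . \tag{17}$$
Define
$$f_j^*=\frac{1-(1+D_js)\hat\Theta_j}{s^2}\in\mathcal A\cap\mathcal H_2 .$$
The quotient
$$\frac{f_j^*-f_j^0}{\hat\Theta_j}=\frac{X_j^0(1+s)^{-2}-1-D_js}{s^2}$$
is bounded on the axis by a multiple of $|1+\mathrm i\omega|^{-1}$. By (F4), it belongs to $(1+s)^{-1}\mathcal A\subset\mathcal A\cap\mathcal H_2$.

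**(A)** Since $(1+s)^{-4}\mathcal A$ is dense in $\mathcal H_2$, the closure of (17) is $f_j^*+\hat\Theta_j\mathcal H_2$. Drop the index $j$. We have $\hat\Theta(s)\hat\Theta(-s)=1$, so
$$\hat\Theta^{-1}f^*=\frac{\hat\Theta(-s)-1-Ds}{s^2}.$$
This lies in the Hardy space of the left half-plane. Thus $f^*\perp\hat\Theta\mathcal H_2$, and $f^*$ has the least norm in the closure.

To compute this norm, write
$$f^*(s)f^*(-s)=\phi(s)+\phi(-s),\qquad \phi(s)=\frac{1-D^2s^2/2-(1+Ds)\hat\Theta(s)}{s^4}.$$
The expansion $\log\hat\Theta=-Ds-\frac23s^3\sum\lambda^{-3}+O(s^5)$ gives $\phi(s)=-J/s+O(1)$.

The product $f^*(s)f^*(-s)$ is analytic and $O(|s|^{-2})$ in a strip about the imaginary axis. We may therefore evaluate $\|f^*\|_2^2=\frac1{2\pi\mathrm i}\int f^*(s)f^*(-s)\,ds$ on a line slightly to the right of that axis. Closing the contour to the right shows that $\phi(s)$ contributes zero. Closing it to the left shows that $\phi(-s)$ contributes its residue $J$. Hence $\|f^*\|_2^2=J$, and summing over the entries of $T_{zw}$ proves (A).

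**(B)** Now $L$ is constant. Put $\Theta=\mathcal D\{\Theta_k\}$ and $\mathbf f^*=\mathcal D\{f_j^*\}$. By Theorem II.1, the closure of the matrices $S/s^2$ over all stabilizing controllers is an affine space with direction $\mathcal V=L\Theta\,\mathcal H_2^{n\times n}$. By the proof of (A), it contains $\mathbf f^*$.

The cost is $\|(S/s^2)W\|_2^2$, where $W=L\,\mathcal D\{1/m_k\}$ is constant and invertible. Since $\mathcal VWW^T=\mathcal V$, the matrix $\mathbf f^*$ minimizes this cost exactly when $\mathbf f^*\perp\mathcal V$. This means
$$f_j^*\perp\Theta_j\mathcal H_2\quad(j\ge1),\qquad f_j^*\perp\Theta_{j-1}\mathcal H_2\quad(j\ge2). \tag{18}$$

If the divisibility condition holds, then $\hat\Theta_j=\Theta_j$ and $\Theta_{j-1}\mathcal H_2\subset\Theta_j\mathcal H_2$. So (18) holds.

Conversely, assume (18). Let $\tilde f_j$ be defined as $f_j^*$ is, with $\Theta_j$ and $-\Theta_j'(0)$ in place of $\hat\Theta_j$ and $D_j$. Both functions are orthogonal to $\Theta_j\mathcal H_2$. Their difference lies in that space, because $\Theta_j\mid\hat\Theta_j$. Hence they coincide, which gives
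$$(1+D_js)\hat\Theta_j=(1-\Theta_j'(0)s)\Theta_j .$$
Comparing inner factors yields $\hat\Theta_j=\Theta_j$. Since $\Theta_{j+1}\mid\hat\Theta_j$, the divisibility condition follows.

**(C)** Drop the index again. For stable $\psi$ and $\chi=(1+\varepsilon s)^{-4}$, the function
$$f^0-\hat\Theta\chi\psi=\chi(f^0-\hat\Theta\psi)+(1-\chi)f^0$$
belongs to (17). Also $\|\chi\|_\infty=1$, and $\|(1-\chi)f^0\|_\infty\to0$ as $\varepsilon\downarrow0$. Thus $\inf\|f\|_\infty$ is the $L_\infty$ distance from $\mathcal A$ to
$$e^{ds}f^*=\int_0^d(d-t)e^{st}\,dt .$$
By Nehari's theorem [18], this distance is the norm of the Hankel operator with kernel $(d-t-t')_+$ on $L_2[0,d]$. After the reflection $t\mapsto d-t$, this operator is double integration from $0$.

For $d>0$, the inverse square of its norm is the minimum of $\int_0^d|y''|^2\big/\int_0^d|y|^2$ subject to $y(0)=y'(0)=0$. That minimum is $(\beta/d)^4$, the least eigenvalue of the clamped–free beam. Hence $\inf\|f\|_\infty=d^2/\beta^2$, which also holds for $d=0$. The $f_j$ are independent, so (C) follows. ∎

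Part (B) shows exactly how far the global optimality proved for identical vehicles in [1, Section V-B] extends within this family. Its condition is (11).

## VI. Communication Delays

**Corollary VI.1.** *Let Assumption V.1 hold.*

**(A)** *Suppose $\theta_k-\delta_k\ge\eta>0$ for all $k\ge2$. For each $r$ there is $c>0$ such that, for all large $n$, every $r$-localized controller has $\gamma(K)\ge cn^2$.*

**(B)** *Suppose $\delta_k\ge\theta_k$ for all $k\ge2$, the $\tau_k$ are bounded, and the multiset $Z$ is finite. Then there is a string stable sequence of leader information controllers.*

*Proof.* In (A), formula (13) gives $D_r\ge(n-r)\eta$, and Lemma V.2 applies. Part (B) follows from Theorem V.3(B). ∎

Bounded time headways $h_k$ therefore cannot offset hop-by-hop latency while disturbances remain exactly localized. A pure delay in the spacing policy can.

**Remark VI.2.** The synchronization scheme of [1, Section VI] postpones the commands by a single latency $\theta$. In the resulting controller, $z_1$ affects the command of vehicle $n$ after $\theta$, rather than $(n-1)\theta$. This is realizable if each vehicle can reach all its successors within $\theta$. If every hop costs $\theta>0$, Corollary VI.1(A) shows that, for the present vehicles and the spacing policies of [1], no sequence of leader information controllers is string stable.

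**Remark VI.3.** Delays must be kept exact in this analysis. A first-order Padé approximation of $e^{-\tau_ks}$ has a zero at $2/\tau_k$, which contributes $\tau_k$ to $D_1$. With $\delta_k=\theta_k=0$, it therefore replaces the *maximum* of the delays by the *sum* of their distinct values.

## VII. Comparison with the State of the Art

### A. Decoupling Theory

Making $S$ diagonal is a decoupling problem. For rational plants, Gündeş [10] parameterized the solutions when unstable poles and zeros do not coincide, and Lin [11] and Kučera [12] gave general solvability conditions. Wang, Zhang and Chiu [13] identified the unavoidable delays and zeros for stable plants with delays.

Describing decoupled loops by divisibility comes from this literature. For rational vehicles without latency, Theorem IV.3(A)–(B) is an explicit solution of an instance of that problem. The theorem also covers unstable infinite-dimensional vehicles and latency constraints. To our knowledge, this extension, the implementation (10), its converse in Theorem IV.6 and the criterion in Theorem V.3 are new.

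### B. Platoons with Delays

Peters, Middleton and Mason [3] showed how broadcast delays degrade specific leader-following architectures. Absorbing delays into the spacing policy appears in [6], [8], [9], and delay-based policies were studied in [7]. The idea behind Corollary VI.1(B) is due to those works. Theorem V.3 adds necessity over all localized controllers, the role of non-minimum phase zeros, and the optimal growth rate.

### C. Distributed Synthesis and Performance Limits

Localized closed loops are central to system level synthesis [19]. Stable network implementations of sparse coprime factors are developed in [20]. Both frameworks impose sparsity as a constraint whose feasibility must be checked. For the present problem, (3) decides feasibility and (4) eliminates the constraints.

The scalar calculations in Theorem V.4(A) and (C) use classical methods for ramp tracking [14] and for sensitivity minimization with delay [21]. Our contribution there is the reduction of the platoon problem to the functions $\hat\Theta_j$.

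## VIII. A Numerical Example

Take unit masses, $G_k=e^{-\tau_ks}/s^2$, constant spacing and $\theta_k=0.03$ s. For six followers, (13) gives the following values in seconds.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\tau_k$ | 0.10 | 0.30 | 0.10 | 0.20 | 0.15 | 0.10 |
| $d_k$ | 0.33 | 0.30 | 0.23 | 0.20 | 0.15 | 0.10 |

Condition (11) fails, so no leader information controller has the factorization of Theorem IV.6. Implementation (10) applies with $E_k=e^{-(d_k-\tau_k)s}$. Vehicles 1 and 3 announce their commands 0.23 s and 0.13 s before applying them.

Theorem V.4(C) gives $\gamma_6=0.33^2/\beta^2\approx0.031$. Repeating the pattern ten times gives $d_1=1.95$ and $\gamma_{60}\approx1.08$. With $\delta_k=0.03$ s instead, the optimal gain is $0.30^2/\beta^2\approx0.026$ for any number of repetitions.

## IX. Conclusions

Leader information control does not require a common vehicle model. Under Assumption III.1, condition (3) is the only obstruction, all solutions are described by $n$ free stable functions, and one scalar message per link implements them. Under Assumption V.1, string stability is decided by the actuation delays, the accumulated excess latency and the distinct non-minimum phase zeros.

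The results concern scalar vehicles and linear time-invariant feedback from the spacing errors. The lower bounds assume exact localization, and they do not exclude string stable designs in which disturbances decay gradually along the platoon.
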